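\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vect}{\mathbf{t}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\kernel}{k_\sigma}
\newcommand{\tkernel}{\tilde{k}_\sigma}
\newcommand{\ucover}{\mathrm{UC}_{k_\sigma}}
\newcommand{\hucover}{\widehat{\mathrm{UC}}_{k_\sigma}}
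\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{Estimating Uncertainty Coverage:\\ One Random Batch Controls All Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee for Uncertainty Herding rests on a theorem of Bae, Oliveira, and Sutherland: an unlabeled pool estimates the uncertainty coverage of every batch at once. Its proof discretizes the space of batches, quotes a covering-number theorem for Banach spaces, and takes a union bound. We give a proof with none of these steps. If some batch is estimated badly, then a batch of uniformly random features has a definite chance of being estimated badly too, so it suffices to apply Hoeffding's inequality to that one batch. This yields the original bound with its Lipschitz term halved, for a range of batch sizes sixteen times as wide as the original proof allows. The range printed in the original statement is wider still, apparently by a misprint. We show that the inequality is false on the excess, and that truncating one logarithm at zero makes it true for every batch size.
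\end{abstract}

\section{Introduction}

In coverage-based active learning, a learner asks for labels on a batch of points chosen to lie near as much of the data as possible. It cannot see the data distribution, so it scores batches on an unlabeled pool. Since the batch is chosen by looking at that same pool, its score can only be trusted given a bound that holds for many batches simultaneously.

\citet{uherding} provide such a bound for \emph{uncertainty coverage}, the objective of their Uncertainty Herding (UHerding) algorithm. For a pool of $N$ points, batches of size $B$, uncertainties at most $U_{\max}$, an $L_\sigma$-Lipschitz kernel, and features in a $d$-dimensional ball of radius $R$, their main theorem (Theorem~2 there) says that with probability at least $1-\delta$, no batch has estimation error above
\begin{equation}\label{eq:original}
U_{\max}\sqrt{\frac BN}\left[8L_\sigma+\frac12\sqrt{d\log\left(R^2\frac NB\right)+\frac2B\log\frac2\delta}\,\right].
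\end{equation}
Their proof controls the error on a finite net of batches, whose size is bounded by a result of \citet{cucker}.

We show that no net is needed. Draw one batch of features uniformly at random, independently of the pool, and ask how likely it is to be estimated badly. Fixing the batch first, Hoeffding's inequality says this is very unlikely. Fixing the pool first, it is at least as likely as landing near the worst batch, whenever that batch has a large enough error. Comparing the two answers proves the theorem, with $4L_\sigma$ in place of $8L_\sigma$. Apart from the triangle inequality, the only geometric fact used is that a ball of radius $r$ in $\R^d$ has volume proportional to $r^d$.

Two hypotheses in the original statement differ from what its proof uses. The statement allows $B/N<16R^2$, while the proof needs $B/N<R^2/16$. The statement also bounds the features of the pool, while the proof needs to bound those of all candidate batches. We obtain \eqref{eq:original} for all $B/N\le R^2$ and all batches with features in the ball, and give counterexamples showing that neither restriction can be dropped.

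\section{Related Work and Background}\label{sec:related}

Let $\setX$ be the support of the data distribution, and let the pool $\setU$ consist of iid samples $\vecx_1,\dots,\vecx_N$. A batch $\setS\subseteq\setX$ is to be added to a labeled set $\setL\subseteq\setX$. As in the original proof, $\setL$, the model $f$, the feature map $g:\setX\to\R^d$, and the lengthscale $\sigma$ are fixed before the pool is drawn, and the functions being averaged are measurable.

\paragraph{Coverage-based Methods}
ProbCover \citep{probcover} maximizes the mass of a union of balls around the labeled points. MaxHerding \citep{maxherding} replaces the balls with a kernel, and UHerding \citep{uherding} adds uncertainty weights. \citet{bhusal} prove uniform bounds for unions of balls, through VC dimension and covering arguments; that setting does not include general Lipschitz kernels. We know of no proof of \eqref{eq:original} other than the original one.

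\paragraph{Net-based Arguments}
For a single function $h:\setX\to[0,1]$ and any $\varepsilon>0$, the inequality of \citet{hoeffding} states that
\begin{equation}\label{eq:hoeffding}
\Pr\left(\abs{\E_\vecx h(\vecx)-\frac1N\sum_{n=1}^N h(\vecx_n)}>\varepsilon\right)\le 2e^{-2N\varepsilon^2}.
\end{equation}
The textbook way to handle a Lipschitz family of functions is to sum \eqref{eq:hoeffding} over a net of parameters. Our proof also starts from \eqref{eq:hoeffding}, and quotes no other result.

\paragraph{Volume-based Arguments}
The ideas we use in place of a net are classical. \citet{salem} bound the maximum of a random trigonometric polynomial by noting that it stays large on an interval around its maximizer, and then integrating an exponential moment; see also \citet[Chapter~6]{kahane}. Our argument is a tail-probability version of theirs. In learning theory, replacing a count of hypotheses by prior mass is the PAC-Bayes idea \citep{mcallester}, and \citet{alquier} treats Lipschitz losses with a uniform prior on a ball. Shrinking a convex set toward one of its points, to get a nearby subset of known volume, is the device of \citet{blum}, also used by \citet{hazan}. Detecting a bad event with an independent random draw is familiar from symmetrization \citep{vc}. Our contribution is to combine these ideas into a short proof of \eqref{eq:original} with its explicit constants.

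\section{Method}

We state the estimation bound, examine its hypotheses, and record what it gives for UHerding. Appendix~\ref{app:proofs} contains the proofs; that of the main theorem (Appendix~\ref{app:main}) is independent of the others.

\subsection{Estimating Uncertainty Coverage}

\begin{definition}[\citealp{uherding}]
Given an uncertainty function $U\ge0$ and a kernel $\kernel\ge0$, the \emph{uncertainty coverage} of $\setS\subseteq\setX$ and its estimate are
\[
\ucover(\setS)=\E_\vecx\Big[U(\vecx;f)\max_{\vecx'\in\setS}\kernel(\vecx,\vecx';g)\Big],
\qquad
\hucover(\setS)=\frac1N\sum_{n=1}^N U(\vecx_n;f)\max_{\vecx'\in\setS}\kernel(\vecx_n,\vecx';g).
\]
A maximum over the empty set is $0$, and one over an infinite set is read as a supremum.
\end{definition}

For $R>0$, write $\setK=\{\vect\in\R^d:\norm\vect\le R\}$, and let $\log_+a=\max(0,\log a)$.

\begin{restatable}{theorem}{uniconv}\label{thm:main}
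Suppose $U(\vecx;f)\in[0,U_{\max}]$ and $\kernel(\vecx,\vecx';g)=\tkernel(g(\vecx),g(\vecx'))$, where $\tkernel:\R^d\times\R^d\to[0,1]$ is $L_\sigma$-Lipschitz in its second argument. Fix any $\setL\subseteq\setX$, integers $B,N\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the pool, every $\setS\subseteq\setX$ with $\abs\setS=B$ and $g(\setS)\subseteq\setK$ satisfies
\[
\abs{\ucover(\setL\cup\setS)-\hucover(\setL\cup\setS)}
\le
U_{\max}\sqrt{\frac BN}\left[4L_\sigma+\frac12\sqrt{d\log_+\left(R^2\frac NB\right)+\frac2B\log\frac2\delta}\,\right].
\]
\end{restatable}

When features are bounded by $R$, meaning $g(\setX)\subseteq\setK$, this covers all batches of size $B$, inside or outside the pool. When $B/N\le R^2$, the $\log_+$ is an ordinary logarithm, so the bound is at most \eqref{eq:original}. The kernel need not be symmetric, positive definite, or continuous in its first argument.\footnote{Like the original proof, ours evaluates $\tkernel(\vect,\cdot)$ outside $g(\setX)$. If it is only given on $g(\setX)$, extend it as in \citet{mcshane}, by $\vect'\mapsto\min\{1,\inf_{\vect''}[\tkernel(\vect,\vect'')+L_\sigma\norm{\vect'-\vect''}]\}$, with $\vect''$ ranging over a countable dense subset of $g(\setX)$. This keeps the values in $[0,1]$ and the Lipschitz constant.}
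The usual choice is the Gaussian kernel $\tkernel(\vect,\vect')=\exp(-\norm{\vect-\vect'}^2/\sigma^2)$, for which $L_\sigma=\sqrt{2/e}/\sigma$.

\subsection{The Two Restrictions Are Necessary}

\paragraph{Batch size: truncating the logarithm}
The original proof uses a net of radius $4\sqrt{B/N}$ and requires this radius to be below $R$. That is the condition $B/N<R^2/16$, which suggests that the printed $B/N<16R^2$ is a misprint. Theorem~\ref{thm:main} extends \eqref{eq:original} to $B/N\le R^2$, and this threshold is exact.

\begin{restatable}{proposition}{largebatch}\label{prop:range}
For any $R,B,N$ with $B/N>R^2$, there are $d$, $\delta\in(0,1)$, and an instance with a Gaussian kernel and $g(\setX)\subseteq\setK$, such that \eqref{eq:original} is a real number and the estimation error exceeds it for every pool and every batch.
\end{restatable}

\paragraph{Feature norms: bounding the candidates}
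The original hypothesis $g(\setU)\subseteq\setK$ is naturally read as holding for any pool from $\setX$. It then says $g(\setX)\subseteq\setK$, which is what the original proof uses and what normalized features provide. It cannot be read as a condition on the realized pool alone.

\begin{restatable}{proposition}{poolonly}\label{prop:pool}
Let $B=d=R=L_\sigma=U_{\max}=1$ and $\delta=\frac14$. For all large $N$, there is an instance in which, with probability at least $\frac12$, we have $g(\setU)\subseteq\setK$ and yet some batch $\setS\subseteq\setX$ has estimation error above \eqref{eq:original}.
\end{restatable}

\subsection{Uncertainty Herding}

UHerding starts from $\setS=\emptyset$ and, $B$ times, adds a new pool point that increases $\hucover(\setL\cup\setS)$ the most. The deduction used by \citet{uherding} turns Theorem~\ref{thm:main} into their guarantee for this algorithm, now with the smaller error term.

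\begin{restatable}{corollary}{greedy}\label{cor:greedy}
Under the hypotheses of Theorem~\ref{thm:main}, suppose $g(\setX)\subseteq\setK$, and call the bound in that theorem $\beta$. With probability at least $1-\delta$, the output $\hat\setS$ of UHerding satisfies
\[
\ucover(\setL\cup\hat\setS)\ge\left(1-\frac1e\right)\ucover(\setL\cup\setS)-\left(2-\frac1e\right)\beta
\qquad\text{for all $\setS\subseteq\setU$ with $\abs\setS=B$.}
\]
\end{restatable}

\subsection{Connection to Other Proofs}

Our proof shares two ingredients with the original: Hoeffding's inequality, and the observation that the error is Lipschitz in the batch. The difference lies in the passage from one batch to all batches.

The original proof delegates that passage to \citet[Proposition~5]{cucker}. The usual self-contained substitute chooses a maximal separated set, shows that it is a net, shows that the half-radius balls around it are disjoint, and counts them by comparing volumes. A union bound then follows. Our proof needs only the volume ratio of one ball to another, so the covering theorem is neither quoted nor reproved. A coordinate grid would also avoid the packing argument, but counting the points of a grid on the enclosing cube adds a term of order $d\log d$ under the square root, and so does not give \eqref{eq:original}.

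One could instead specialize a PAC-Bayes bound to the same small balls that we use. That route needs the same volume ratio, and in addition an exponential moment bound, Markov's inequality, a change-of-measure inequality, and a choice of temperature. Here a single line, \eqref{eq:key} below, does that work.

\section{Conclusion}

Uniform convergence of uncertainty coverage follows from Hoeffding's inequality for one random batch. The argument uses no net, covering number, or union bound. It also halves the Lipschitz term and, once the logarithm is truncated, applies to every batch size.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Estimation Quality}\label{app:main}

\uniconv*
\begin{proof}
By scaling, take $U_{\max}=1$. For $T=(\vect_1,\dots,\vect_B)\in\setK^B$, define
\[
h_T(\vecx)=U(\vecx;f)\max_{\vect\in g(\setL)\cup\{\vect_1,\dots,\vect_B\}}\tkernel(g(\vecx),\vect)\in[0,1],
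\qquad
\Delta(T)=\abs{\E_\vecx h_T(\vecx)-\frac1N\sum_{n=1}^N h_T(\vecx_n)}.
\]
The error of a batch is $\Delta$ at the list of its features. Moving each $\vect_b$ by at most $s$ changes every term of the maximum, and hence $h_T$, by at most $L_\sigma s$. It therefore changes $\Delta$ by at most $2L_\sigma s$.

Let $r=\min(R,\sqrt{B/N})$ and $p=(r/R)^{Bd}$, and define $\varepsilon>0$ by $2e^{-2N\varepsilon^2}=p\delta$. Call the pool \emph{bad} if $\Delta(T)>4L_\sigma r+\varepsilon$ for some $T\in\setK^B$. Draw $Z=(\vecz_1,\dots,\vecz_B)$ uniformly from $\setK^B$, independently of the pool.

Fix a bad pool and such a $T$. The closed ball of radius $r$ centered at $(1-r/R)\,\vect_b$ contains $\vect_b$ and lies in $\setK$, because $\norm{\vect_b}\le R$. With probability $p$, each $\vecz_b$ lands in the corresponding ball. In that case $\norm{\vecz_b-\vect_b}\le2r$ for all $b$, and so $\Delta(Z)>\varepsilon$. Averaging over the pool gives the first inequality below, and applying \eqref{eq:hoeffding} conditionally on $Z$ gives the second:\footnote{$\Delta$ is continuous in $T$ and measurable in the pool, hence jointly measurable, so we may integrate in either order. By continuity, badness can be tested on a countable dense set of tuples, so it is an event. The tuple $T$ is chosen only after the pool is fixed, and need not depend on it measurably.}
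\begin{equation}\label{eq:key}
p\,\Pr(\text{the pool is bad})\;\le\;\Pr\big(\Delta(Z)>\varepsilon\big)\;\le\;2e^{-2N\varepsilon^2}\;=\;p\,\delta .
\end{equation}
So with probability at least $1-\delta$, all errors are at most $4L_\sigma r+\varepsilon$. This gives the claim, since $r\le\sqrt{B/N}$ and
\[
\varepsilon^2=\frac1{2N}\left(Bd\log\frac Rr+\log\frac2\delta\right)
=\frac{B}{4N}\left(d\log_+\left(R^2\frac NB\right)+\frac2B\log\frac2\delta\right).\qedhere
\]
\end{proof}

\subsection{Necessity of the Restrictions}

\largebatch*
\begin{proof}
Let $q=R^2N/B<1$, and take $d$ large enough that $\delta:=2q^{Bd/2}<1$. Then $d\log q+\frac2B\log\frac2\delta=0$, so with $U_{\max}=1$ the bound \eqref{eq:original} equals $8L_\sigma\sqrt{B/N}$. Take the Gaussian lengthscale $\sigma$ large enough that this is below $\frac1{2N}$.

Let $\setX=\{0,1,\dots,B\}$, with mass $\frac1{2N}$ on $0$ and the remaining mass spread evenly over the other points. Set $g\equiv0$, $\setL=\emptyset$, and $U(x;f)=\mathbf 1[x=0]$. Then $\kernel\equiv1$, so every batch has coverage $\frac1{2N}$, while its estimate is an integer multiple of $\frac1N$. The error is thus always at least $\frac1{2N}$.
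\end{proof}

\poolonly*
\begin{proof}
Choose a set $\setA\subseteq[-1,1]$ of $2N$ points, and list all its subsets as $\setA_2,\dots,\setA_M$. Let $\setX=\setA\cup\{2,\dots,M\}$, with mass $1-\frac1{2N}$ spread evenly over $\setA$ and the rest evenly over the other points. Take $g$ to be the identity, $U\equiv1$, $\setL=\emptyset$, and
\[
\tkernel(t,t')=\max_{2\le j\le M}\ \mathbf 1[t\in\setA_j]\,\max\big(0,\,1-\abs{t'-j}\big).
\]
This kernel has values in $[0,1]$, is $1$-Lipschitz in $t'$, and satisfies $\tkernel(t,j)=\mathbf 1[t\in\setA_j]$.

With probability $(1-\frac1{2N})^N\ge\frac12$, the pool lies in $\setA\subseteq\setK$. Its set of points is then some $\setA_j$ with $\abs{\setA_j}\le N$. The batch $\{j\}$ has estimated coverage $1$ and true coverage at most $\frac12$. Its error is at least $\frac12$, whereas \eqref{eq:original} tends to $0$ as $N\to\infty$.
\end{proof}

\subsection{Greedy Algorithm}

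\greedy*
\begin{proof}
We may assume the pool has at least $B$ distinct points, as otherwise there is no such $\setS$. For $\setS\subseteq\setU$, let $F(\setS)=\hucover(\setL\cup\setS)\ge0$. Adding a point $\tilde\vecx$ to $\setS$ increases $F$ by
\[
\frac1N\sum_{n=1}^N U(\vecx_n;f)\,\max\Big(0,\ \kernel(\vecx_n,\tilde\vecx;g)-\max_{\vecx'\in\setL\cup\setS}\kernel(\vecx_n,\vecx';g)\Big).
\]
This is nonnegative and does not grow when $\setS$ is enlarged, so $F$ is monotone and submodular. \citet{nwf} show that for any nonnegative monotone submodular $F$ on a finite ground set, the result $\hat\setS$ of $B$ greedy steps has $F(\hat\setS)\ge(1-1/e)F(\setS)$ whenever $\abs\setS=B$. On the event of Theorem~\ref{thm:main}, therefore,
\[
\ucover(\setL\cup\hat\setS)+\beta\;\ge\;F(\hat\setS)\;\ge\;\left(1-\frac1e\right)F(\setS)\;\ge\;\left(1-\frac1e\right)\big(\ucover(\setL\cup\setS)-\beta\big).\qedhere
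\]
\end{proof}

\end{document}
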